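\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Cs}{C_{\mathrm{sum}}}
\newcommand{\dof}{\mathrm{DoF}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{ex}{Example}

\title{Achievable Rates and Outer Bounds for $K$-user Gaussian Interference Channels with Gains $\pm1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies real $K$-user Gaussian interference channels whose gains are all $+1$ or $-1$. On these channels, the lattice and algebraic codes of Jafarian and Vishwanath guarantee one degree of freedom. We ask how far this can be improved. When the cross gains are $+1$ and the direct gains are $-1$, we show that, for every SNR of at least one, the ratio of the sum capacity to the time-sharing rate is $\Omega(\log K)$ and $O(\log^2K)$. The lower bound uses pulse-position codes. The upper bound rests on an information inequality that limits the effect of changing the sign of a signal. For arbitrary sign patterns, we prove that the degrees of freedom are at most $2\sqrt K$. For layered inputs whose layers are uniform on $K^{O(1)}$ points, the best sign pattern has $\Theta(\log K)$ degrees of freedom.
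\end{abstract}

\section{Introduction}

The capacity region of the two-user Gaussian interference channel (G-IFC) is known to within one bit \cite{ETW}. With more users, even the total degrees of freedom (DoF) depend on the arithmetic of the gains. A fully connected $K$-user channel has at most $K/2$ DoF \cite{HN}, and almost every such channel attains this value \cite{MGMK}. For $K\ge3$, channels with nonzero integer gains do not \cite{EO}.

Integer gains are nevertheless well suited to alignment at finite signal to noise ratio (SNR), since an integer combination of lattice points is a lattice point. Jafarian and Vishwanath \cite{JV} use this to turn the G-IFC into a discrete deterministic interference channel (DD-IFC), on which they use zero-error codes. At SNR $P$, their sum rate is $\frac12\log P$ times a quantity they call the efficiency. They leave open how good such rates are at finite SNR. Later work approximates the sum capacity of symmetric channels with positive gains, outside an exceptional set of gains \cite{OEN}.

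Zero-error decodability cannot detect the signs of the gains. The efficiency of a matrix with entries $\pm1$ is therefore that of the all-ones matrix, namely one. Entropy can detect signs, because a sum and a difference of independent variables may have different entropies \cite{LP,Ru}. The closest earlier use of this fact is by Wu, Shamai and Verd\'u \cite{WSV} and by Stotz and B\"olcskei \cite{SB}, who obtain slightly more than one DoF from a negative gain in a partially connected three-user channel. The outer bounds of \cite{EO,WSV} for integer channels grow linearly with $K$. For gains $\pm1$, we know of no earlier scheme with unbounded DoF, and of no general outer bound that is sublinear in $K$.

We give both. On the symmetric channel with cross gains $+1$ and direct gains $-1$, the guarantee of \cite{JV} can be multiplied by $\frac16\log_2(2K)$ at every $P>1$. At no SNR can any code exceed the time-sharing rate by a factor greater than $(\frac14+o(1))\log_2^2K$. The DoF of this channel are thus unbounded but only polylogarithmic in $K$. A factor of order $\log K$ remains between the two bounds. For arbitrary sign patterns, our bound for unrestricted codes is $2\sqrt K$ DoF. For layered inputs built from codebooks of polynomial size, we show that $\log K$ is the exact order attained by the best sign pattern.

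Section~\ref{sec:model} gives the channel model and Section~\ref{sec:prelim} the notation. Section~\ref{sec:main} explains the approach and states the main results. Section~\ref{sec:dd} develops the codes and the information inequality on the DD-IFC. Section~\ref{sec:gauss} applies them to the G-IFC, and Section~\ref{sec:conc} lists what remains open.

\section{Channel Model}
\label{sec:model}

Receiver $i$ of the real $K$-user G-IFC, $K\ge2$, observes
\[
Y_i=\sum_{j=1}^K h_{ij}X_j+N_i ,
\]
where $N_i$ is white Gaussian noise of unit variance. The matrix $\bH=(h_{ij})$ is constant and known to all terminals. Transmitter $i$ has an independent uniform message for Receiver $i$. Each of its codewords of length $n$ satisfies $\|X_i\|^2\le nP$. We write $\Cs(\bH,P)$ for the sum capacity under vanishing average error probability, and put
\[
\dof(\bH)=\limsup_{P\to\infty}\frac{\Cs(\bH,P)}{\frac12\log P}.
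\]

A \emph{sign matrix} has all its entries in $\{+1,-1\}$. On any sign matrix, time sharing with power control achieves the sum rate $\frac12\log(1+KP)$.

For an integer $a\ge1$, let $\bH_a$ be the matrix with cross gains $1$ and direct gains $-a$. Our main example is the sign matrix $\bH_1$.

\section{Preliminaries and Notations}
\label{sec:prelim}

Logarithms are to base two, except for $\ln$. The symbol $H(\cdot)$ denotes entropy. We write $[K]=\{1,\dots,K\}$ and $X_J=\sum_{j\in J}X_j$.

Random variables take values in $\R^n$ or in a discrete abelian group. Signals have finite support, and noises are arbitrary. For a signal $X$ and a noise $S$, define
\[
\rho(X\|S)=I(X;X+S),\qquad\text{with $X$ and $S$ independent.}
\]
If $S$ also has finite support, then $\rho(X\|S)=H(X+S)-H(S)$. Up to conventions, this is the Ruzsa divergence of \cite{MK}. The following facts are standard; see \cite{KV,MK}.

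\begin{lem}
\label{lem:basic}
\begin{enumerate}
\item[(a)] For independent $S,S'$, we have $\rho(X\|S+S')\le\rho(X\|S)$.
\item[(b)] For independent $X_j$, $j\in J$, and $S$,
\begin{equation}
\label{eq:chain}
\rho(X_J\|S)=\sum_{j\in J}\rho\big(X_j\,\|\,X_{\{l\in J:\,l>j\}}+S\big).
\end{equation}
Consequently,
\[
\sum_{j\in J}\rho(X_j\|X_{J\setminus\{j\}}+S)\le\rho(X_J\|S)\le\sum_{j\in J}\rho(X_j\|S).
\]
\item[(c)] Let the signals $W_e$ be functions of $Z$. Let the noises $S_e$ be independent of one another and of $Z$. Then
\[
I\big(Z;(W_e+S_e)_e\big)\le\sum_e\rho(W_e\|S_e).
\]
In particular, $\rho(aX\|S_1+\dots+S_a)\le\sum_{e=1}^a\rho(X\|S_e)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is data processing. Equation \eqref{eq:chain} is the chain rule for $I((X_j)_{j\in J};X_J+S)$, and the two bounds follow from it by (a). Part (c) is the usual bound for parallel channels with independent noises. For its last assertion, take every $W_e=X$ and add the outputs.
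\end{proof}

We also use two standard facts about the G-IFC. First, let $X_j\in\R^n$ be independent with $\E\|X_j\|^2\le nP$, and let $G$ be white Gaussian noise of variance $\sigma^2$. Since variances add,
\begin{equation}
\label{eq:gauss}
\rho(X_J\|G)\le\frac n2\log\Big(1+\frac{|J|P}{\sigma^2}\Big).
\end{equation}
Second, by Fano's inequality, codes with vanishing error probability satisfy
\begin{equation}
\label{eq:fano}
n\sum_iR_i\le\sum_iI(X_i;Y_i)+o(n),
\end{equation}
where $X_i$ is the random codeword and $Y_i$ is the received block.

\section{Our Approach: The Value of a Sign}
\label{sec:main}

If all gains are $+1$, every receiver sees the same sum, and the rates must fit in that one observation. We measure how much more is available when signs are changed.

\medskip
\noindent{\bf Step 1:} To profit from a sign, each user sends a positive pulse in one of about $K$ positions. On $\bH_1$, a pulse that meets no other pulse arrives at its own receiver as the only negative coordinate. It then conveys about $\log K$ bits. The receiver does not learn which of the other users sent which pulse, so its whole output has entropy $O(K)$. A linear hash compresses this output to its entropy, and a lattice code carries the hash across the G-IFC.

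\medskip
\noindent{\bf Step 2:} To limit the profit, we introduce a family of noisy partial sums, all with positive coefficients. Each signal occurs in $O(\log K)$ of them. Given the earlier signals, each $-X_i$ can be rebuilt, up to noise, from the negated total and $O(\log K)$ of the partial sums. The two logarithms multiply.

\medskip
We now state the main results. They are proved in Section~\ref{sec:gauss}.

\begin{thm}
\label{thm:ach}
For all integers $a\ge1$ and $1\le k\le K$, and every $P>0$,
\[
\Cs(\bH_a,P)\ge\frac{\log(2k)}6\cdot\frac12\log\frac{KP}k .
\]
\end{thm}

\begin{thm}
\label{thm:conv}
Let $a,u,v$ be positive integers with $\binom{u+v}u\ge K$. For every $P>0$,
\[
\Cs(\bH_a,P)\le(1+au)(1+av)\cdot\frac12\log(1+a^2KP).
\]
\end{thm}

\begin{cor}
\label{cor:main}
Fix an integer $a\ge1$. For all $K\ge2$ and $P\ge1$,
\[
\frac1{48}\log K\,\log(KP)\le\Cs(\bH_a,P)\le\Big(\frac{a^2}8+o(1)\Big)\log^2K\,\log(1+a^2KP),
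\]
where $o(1)\to0$ as $K\to\infty$, uniformly in $P$. Moreover,
\[
\frac16\log(2K)\le\dof(\bH_a)\le\Big(\frac{a^2}4+o(1)\Big)\log^2K .
\]
\end{cor}

\begin{proof}
Take $k=\lfloor\sqrt K\rfloor$ in Theorem~\ref{thm:ach}. Then $2k\ge\sqrt K$ and $KP/k\ge\sqrt{KP}$, which gives the first lower bound. For the DoF, take $k=K$. Since $\binom{2u}u\ge4^u/(2u+1)$, Theorem~\ref{thm:conv} applies with $u=v=\frac12\log K+O(\log\log K)$.
\end{proof}

For instance, $\binom{23}{11}>10^6$. With a million users, $\bH_1$ therefore has at most $156$ DoF, whereas a generic channel has $500{,}000$.

Next we allow any pattern of signs.

\begin{thm}
\label{thm:signs}
For every $K\times K$ sign matrix $\bH$ and every $P>0$,
\[
\Cs(\bH,P)\le2\sqrt K\cdot\frac12\log(1+2KP).
\]
In particular, $\dof(\bH)\le2\sqrt K$.
\end{thm}

A sharp order is available for inputs with a layered structure.

\begin{defin}
A signal in $\R^n$ is a \emph{$q$-layer} if its distribution is symmetric about some point, or if each of its values has probability at least $1/q$. A signal is \emph{$q$-layered} if it is a finite sum of independent $q$-layers.
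\end{defin}

The number of layers and the dimension $n$ are unrestricted. With independent uniform digits, the layered codes of \cite{JV} are $q$-layered when their primary codebooks have at most $q$ elements. They are also $q$-layered when those codebooks are arithmetic progressions of any length.

\begin{thm}
\label{thm:layer}
Let $q\ge2$.
\begin{enumerate}
\item For every sign matrix and all independent $q$-layered inputs in $\R^n$ with $\E\|X_j\|^2\le nP$,
\[
\frac1n\sum_iI(X_i;Y_i)\le4(2+\ln q)\cdot\frac12\log(1+KP).
\]
\item Let $k=\min\{K,\lfloor q/2\rfloor\}$. On $\bH_1$ there are independent scalar $q$-layered inputs of power at most $P$ such that, as $P\to\infty$,
\[
\sum_iI(X_i;Y_i)\ge\Big(\frac{\log(2k)}6-o(1)\Big)\cdot\frac12\log P .
\]
\end{enumerate}
\end{thm}

Thus, for fixed $c$ and $2\le q\le K^c$, the largest number of DoF that $q$-layered inputs attain on a sign matrix is $\Theta(\log q)$.

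\section{Efficiency of DD-IFCs with Gains $\pm1$}
\label{sec:dd}

The DD-IFC has integer inputs $U_j$ and outputs $V_i=\sum_jh_{ij}U_j$. Codebooks $\C_1,\dots,\C_K$ form a zero-error code if each $V_i$ determines $U_i$. The efficiency of \cite{JV} is $\sum_j\log|\C_j|/\log W$, where $W$ is the size of an integer interval containing the outputs. It is then optimized over the class of integer matrices $D_1\bH D_2$, with $D_1,D_2$ rational, diagonal and invertible.

We first record why this gives nothing beyond one DoF on a sign matrix.

\begin{lem}
\label{lem:zero}
Let $\bH$ be a sign matrix. For any zero-error code on any matrix in its class, Receiver~$1$ has $\prod_j|\C_j|$ distinct outputs. Hence the efficiency is at most one.
\end{lem}

\begin{proof}
Scaling a row changes neither decodability nor the number of outputs, and $D_2$ can be absorbed into the codebooks. So we may work with $\bH$ itself. Suppose that $\sum_jh_{1j}d_j=0$, where $d_j\in\C_j-\C_j$ and some $d_i\ne0$. Difference sets are symmetric, so $d_j'=h_{ij}h_{1j}d_j$ also lies in $\C_j-\C_j$. Then $\sum_jh_{ij}d_j'=0$ and $d_i'\neq0$, so Receiver $i$ cannot decode.
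\end{proof}

\subsection{Pulse-Position Codes}

We replace cardinalities by information quantities. For independent signals $U_j\in\Z^d$, define the \emph{entropy efficiency}
\[
\eta=\frac{\sum_iI(U_i;V_i)}{\max_iH(V_i)} .
\]
Ratios of this form appear in the DoF formula of \cite{SB}. The signal set used next is that of the frequency multiple-access channel of Chang and Wolf \cite{CW}.

\begin{lem}
\label{lem:ppm}
Consider $\bH_a$ with $k\ge1$ users, and let each $U_j$ be uniform on the standard basis of $\Z^{2k}$. Put $S_i=\sum_{j\ne i}U_j$. Then
\[
I(U_i;V_i)\ge0.6\log(2k),\qquad H(S_i)\le2.76\,k,\qquad\eta>\frac16\log(2k).
\]
\end{lem}

\begin{proof}
If $V_i=S_i-aU_i$ has a negative coordinate, that coordinate identifies $U_i$. This happens whenever no other user chooses the position of User $i$. The probability of that event is
\[
\Big(1-\frac1{2k}\Big)^{k-1}\ge e^{-1/2}>0.6 .
\]
Hence $H(U_i|V_i)\le0.4\log(2k)$, which is the first claim.

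The vector $S_i$ takes $\binom{3k-2}{k-1}\le\binom{3k}k\le(27/4)^k$ values. Since $\log(27/4)<2.76$, the second claim follows.

Finally, $H(V_i)=H(S_i)+I(U_i;V_i)$ and $\log(2k)\le k$. Therefore
\[
\eta\ge\frac{0.6\,k\log(2k)}{2.76\,k+0.6\log(2k)}\ge\frac{0.6}{3.36}\log(2k)>\frac16\log(2k).\qedhere
\]
\end{proof}

\subsection{A Reflection Inequality}

The next lemma is the main tool of the paper. It bounds the visibility of negated signals in terms of the visibility of the signals themselves. The system of partial sums in its proof is the binomial decomposition of Bentley and Saxe \cite{BS}. Adding independent noise to each partial sum resembles the tree mechanism of differential privacy \cite{DNPR,CSS}.

\begin{lem}
\label{lem:reflect}
Let $u,v\ge1$ and $m\le\binom{u+v}u$. For independent signals $Z_1,\dots,Z_m$ and independent noises $S_0,\dots,S_u$,
\[
\sum_{i=1}^m\rho(-Z_i\|S_0+\dots+S_u)\le\rho(-Z_{[m]}\|S_0)+\frac vu\sum_{i=1}^m\sum_{t=1}^u\rho(Z_i\|S_t).
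\]
\end{lem}

\begin{proof}
Label $1,\dots,m$, in increasing lexicographic order, by distinct binary words with $u$ zeros and $v$ ones. For a binary word $w$, let $z(w)$ be its number of zeros. Consider all words $w$ of length less than $u+v$ with $z(w)<u$, including the empty word. Let $B_w$ be the set of indices whose labels begin with $w1$. These sets may be empty, and they have two properties.
\begin{enumerate}
\item[(i)] Each index belongs to at most $v$ of the sets $B_w$, since its label has $v$ ones.
\item[(ii)] Let $\mathcal W_i$ be the set of words $w$ such that the label of $i$ begins with $w0$. Then $\mathcal W_i$ contains exactly one word with $z(w)=t$ for each $t=0,\dots,u-1$. The sets $B_w$, $w\in\mathcal W_i$, partition $\{j:j>i\}$. Indeed, $j>i$ exactly when, at the first place where the two labels differ, $i$ has a zero and $j$ has a one.
\end{enumerate}

For each $w$, let $\tilde S_w$ be a fresh independent copy of $S_{z(w)+1}$. Let $\mathbf O$ be the collection of observations
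\[
O_*=S_0-Z_{[m]},\qquad O_w=\tilde S_w+Z_{B_w}.
\]
By (ii),
\[
O_*+\sum_{w\in\mathcal W_i}O_w+\sum_{j<i}Z_j=-Z_i+S_0+\sum_{w\in\mathcal W_i}\tilde S_w .
\]
The noise on the right is independent of all the signals and is distributed as $S_0+\dots+S_u$. The chain rule and data processing now give
\begin{equation}
\label{eq:low}
I(Z_1,\dots,Z_m;\mathbf O)=\sum_iI(Z_i;\mathbf O|Z_1,\dots,Z_{i-1})\ge\sum_i\rho(-Z_i\|S_0+\dots+S_u).
\end{equation}
In the other direction, parts (c) and (b) of Lemma~\ref{lem:basic} give
\begin{equation}
\label{eq:up}
I(Z_1,\dots,Z_m;\mathbf O)\le\rho(-Z_{[m]}\|S_0)+\sum_w\sum_{j\in B_w}\rho(Z_j\|S_{z(w)+1}).
\end{equation}

Combine \eqref{eq:low} and \eqref{eq:up}, and average over the $u$ cyclic shifts of $S_1,\dots,S_u$. The right side of \eqref{eq:low} does not change. Each term of the double sum in \eqref{eq:up} becomes $\frac1u\sum_t\rho(Z_j\|S_t)$. By (i), each $j$ contributes at most $v$ such terms.
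\end{proof}

The proof never subtracts one of the noises $S_t$. This matters because these noises will be made of other users' signals, which need not be symmetric.

\begin{lem}
\label{lem:color}
Let $a,u,v$ be positive integers with $K\le\binom{u+v}u$, and put $b=1+au$. Let $X_1,\dots,X_K$ be independent signals. Let $G=G_0+\dots+G_{b-1}$, where the $G_c$ are i.i.d.\ noises independent of the signals. Let $J$ contain each element of $[K]$ independently with probability $1/b$. Then
\[
\sum_{i=1}^K\rho(-aX_i\|X_{[K]\setminus\{i\}}+G)\le b\,\E_J\big[\rho(-aX_J\|G_0)+av\,\rho(X_J\|G_0)\big].
\]
\end{lem}

\begin{proof}
Write $r_i$ for the $i$th term on the left. Give each user an independent uniform color in $\{0,\dots,au\}$, and let $J_c$ be the set of users of color $c$. For a fixed coloring, apply Lemma~\ref{lem:reflect} to the signals $aX_i$, $i\in J_0$, with
\[
S_0=G_0,\qquad S_t=\sum_{c=(t-1)a+1}^{ta}(X_{J_c}+G_c)\quad(1\le t\le u).
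\]
For $i\in J_0$, Lemma~\ref{lem:basic}(a) gives $r_i\le\rho(-aX_i\|S_0+\dots+S_u)$. Lemma~\ref{lem:basic}(c) bounds $\rho(aX_i\|S_t)$ by a sum over the $a$ colors that make up $S_t$. Hence
\begin{equation}
\label{eq:color}
\sum_{i\in J_0}r_i\le\rho(-aX_{J_0}\|G_0)+\frac vu\sum_{c=1}^{au}\sum_{i\in J_0}\rho(X_i\|X_{J_c}+G_c).
\end{equation}

Now average over the coloring. The left side becomes $\frac1b\sum_ir_i$. Given the colors of the other users, User $i$ is equally likely to have color $0$ or color $c$. Thus, by Lemma~\ref{lem:basic}(b),
\[
\E\sum_{i\in J_0}\rho(X_i\|X_{J_c}+G_c)=\E\sum_{i\in J_c}\rho(X_i\|X_{J_c\setminus\{i\}}+G_c)\le\E\,\rho(X_{J_c}\|G_c).
\]
Each $J_c$ is distributed as $J$. Substituting in \eqref{eq:color} proves the lemma.
\end{proof}

Without noise, we obtain a statement about random walks.

\begin{thm}
\label{thm:walk}
Let $X_0,X_1,\dots$ be i.i.d.\ with finite support in an abelian group, and let $T_m=X_1+\dots+X_m$. If $2\le m+1\le\binom{2u}u$, then
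\[
H(T_m-X_0)-H(T_m)\le\frac{(1+u)^2}{m+1}\,H(T_m).
\]
For each $m\ge1$, there is a nonconstant example in which the left side is at least $\frac{\log(2m+2)}{5(m+1)}H(T_m)$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:color} with $K=m+1$, $a=1$, $v=u$ and $G_c=0$. With $\phi(s)=H(T_s)$, it gives
\[
K\big(H(T_m-X_0)-H(T_m)\big)\le(1+u)^2\,\E\,\phi(|J|).
\]
By Lemma~\ref{lem:basic}(a), the piecewise linear extension of $\phi$ is concave and nondecreasing. Since $\E|J|\le K/2\le m$, Jensen's inequality gives $\E\,\phi(|J|)\le\phi(m)$. The example is Lemma~\ref{lem:ppm} with $k=m+1$ and $a=1$, because $0.6/2.76>1/5$.
\end{proof}

Adding one more step raises $H(T_m)$ by a fraction at most $1/m$ \cite{KV}. For a subtracted step, the Ruzsa triangle inequality \cite{Ru} gives
\[
H(T_m-X_0)\le H(T_{m+k})+H(T_{k+1})-H(T_k).
\]
With $k\approx\sqrt m$, this bounds the fraction by $O(m^{-1/2})$. Theorem~\ref{thm:walk} improves it to $O(m^{-1}\log^2m)$. The corresponding statement for cardinalities of sumsets is false, as the discrete simplex of \cite{HRY} shows.

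\begin{ex}
Let $k\ge3$, $m=k^2$ and $d=2k^2$. Let $A$ consist of the nonnegative vectors in $\Z^d$ with coordinate sum $k$. The $m$-fold sumset $mA$ has $\binom{k^3+d-1}{d-1}$ elements, so $\log|mA|=O(m\log m)$. The set $mA-A$ contains every vector with $k$ coordinates equal to $-1$ and the others nonnegative with sum $k^3$. Hence
\[
\frac{|mA-A|}{|mA|}\ge\binom dk\prod_{t=1}^k\frac{d-t}{k^3+d-t}\ge\Big(\frac dk\cdot\frac{d-k}{k^3+d}\Big)^k\ge2^k .
\]
The relative increase in log-cardinality is thus $\Omega(1/(\sqrt m\log m))$.
\end{ex}

\section{Back to the Gaussian Channel}
\label{sec:gauss}

We first treat the symmetric channel, then arbitrary sign patterns, and finally layered inputs.

\subsection{Symmetric Channel Gains}

We use the following case of the compute-and-forward theorem of Nazer and Gastpar. It plays the role of the lattice step in \cite{JV}.

\begin{lem}[\cite{NG}]
\label{lem:cf}
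Let $\bH$ be an integer matrix and $0<R<\frac12\log P$. For all large $n$, there are a prime $p=p(n)\to\infty$, an integer $s$ with $s\log p\ge nR$, and encoders $\F_p^s\to\R^n$ of power at most $P$ with the following property. For independent uniform messages $w_j\in\F_p^s$, every Receiver $i$ recovers $\sum_jh_{ij}w_j$ with error probability tending to zero.
\end{lem}

Combining it with the linear hashing of K\"orner and Marton \cite{KM} allows entropy efficiency to take the place of efficiency.

\begin{lem}
\label{lem:hash}
Suppose that the DD-IFC with integer matrix $\bH$ has inputs of entropy efficiency $\eta$. Then $\Cs(\bH,P)\ge\eta\cdot\frac12\log P$ for every $P>1$.
\end{lem}

\begin{proof}
Let $L=\max_iH(V_i)$. Fix $\epsilon>0$ and $0<R<\frac12\log P$. Take the codes of Lemma~\ref{lem:cf}, and put $t=\lfloor nR/(L+2\epsilon)\rfloor$.

{\bf Encoding Scheme:} User $j$ has a random codebook of words $U_j^t$, drawn i.i.d.\ from the law of $U_j$. Its rate is $\max\{I(U_j;V_j)-\epsilon,0\}$ bits per symbol. Choose a uniformly random homomorphism $\psi:\Z^{dt}\to\F_p^s$ and independent uniform offsets $o_j\in\F_p^s$. All these choices are known to every terminal. User $j$ passes $w_j=\psi(U_j^t)+o_j$ to its encoder from Lemma~\ref{lem:cf}. The $w_j$ are independent and uniform.

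{\bf Decoding Scheme:} Receiver $i$ proceeds in three steps.
\begin{enumerate}
\item It recovers $\sum_jh_{ij}w_j$ and removes the offsets, which leaves $\psi(V_i^t)$.
\item It looks for a typical sequence with this hash value. The i.i.d.\ sequence $V_i^t$ lies, with probability tending to one, in a typical set of size at most $2^{t(L+\epsilon)}$. For large $p$, distinct possible sequences remain distinct modulo $p$, so any two have the same hash with probability $p^{-s}$. The probability of a false match is at most $2^{t(L+\epsilon)}p^{-s}\le2^{-t\epsilon}$.
\item It decodes its message from $V_i^t$ by joint typicality. This succeeds with probability tending to one, by the random coding theorem for the channel from $U_i$ to $V_i$.
\end{enumerate}
Some fixed choice of the codebooks, hash and offsets therefore has vanishing total error probability. Let $\epsilon\to0$ and $R\to\frac12\log P$.
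\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
We may assume that $KP/k>1$. Divide time into $K$ equal slots. In slot $\tau$, let users $\tau,\dots,\tau+k-1$, counted modulo $K$, transmit with power $KP/k$. Every user then has average power at most $P$. In each slot, the active users form the $k$-user channel $\bH_a$. Lemmas~\ref{lem:ppm} and~\ref{lem:hash} give the stated rate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $X_1,\dots,X_K$ be the random codewords of any code of length $n$. Apply Lemma~\ref{lem:color} with white Gaussian noises $G_c$ of variance $1/b$. Its left side is then $\sum_iI(X_i;Y_i)$. Since $\E|J|=K/b$, inequality \eqref{eq:gauss} and Jensen's inequality give
\[
\E\,\rho(X_J\|G_0)\le\frac n2\log(1+KP),\qquad \E\,\rho(-aX_J\|G_0)\le\frac n2\log(1+a^2KP).
\]
Therefore
\[
\sum_iI(X_i;Y_i)\le(1+au)(1+av)\,\frac n2\log(1+a^2KP),
\]
and \eqref{eq:fano} completes the proof.
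\end{proof}

\subsection{Arbitrary Sign Patterns}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
Multiplying each output by a sign, we may assume that $h_{ii}=1$. Let $M_i=\{j:h_{ij}=-1\}$ and $\Gamma=\frac n2\log(1+2KP)$. Let $G',G''$ be independent white Gaussian noises of variance $1/2$. For a set $A\subset[K]$ and an index $i$, put
\[
Y'=X_{A\cup\{i\}}+G',\qquad Y''=X_{M_i}+G''.
\]
Then
\[
Y'-Y''=X_i+X_{A\setminus(M_i\cup\{i\})}-X_{M_i\setminus A}+(G'-G'').
\]
This is the output of Receiver $i$ with some of its interferers removed. By Lemma~\ref{lem:basic}(a),
\[
I(X_i;Y_i)\le I(X_i;Y')+I(X_i;Y''|Y').
\]
The variable $X_{M_i\setminus A}+G''$ is independent of $(X_i,Y',X_{M_i\cap A})$. So $(X_i,Y')\to X_{M_i\cap A}\to Y''$ is a Markov chain, and
\begin{equation}
\label{eq:two}
I(X_i;Y_i)\le\rho(X_i\|X_{A\setminus\{i\}}+G')+\rho(X_{M_i\cap A}\|X_{M_i\setminus A}+G'').
\end{equation}

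Now let $A$ contain each index independently with probability $\theta$. The first term of \eqref{eq:two} does not depend on whether $i\in A$. By Lemma~\ref{lem:basic}(b) and \eqref{eq:gauss},
\[
\sum_i\E\,\rho(X_i\|X_{A\setminus\{i\}}+G')=\frac1\theta\,\E\sum_{i\in A}\rho(X_i\|X_{A\setminus\{i\}}+G')\le\frac\Gamma\theta .
\]
By \eqref{eq:chain} and Lemma~\ref{lem:basic}(a), the second term of \eqref{eq:two} is at most
\[
\sum_{j\in M_i\cap A}\rho\big(X_j\,\|\,X_{\{l\in M_i:\,l>j\}}+G''\big).
\]
By \eqref{eq:chain} again, this has expectation $\theta\,\rho(X_{M_i}\|G'')\le\theta\Gamma$. Altogether,
\[
\sum_iI(X_i;Y_i)\le\Big(\frac1\theta+K\theta\Big)\Gamma .
\]
Take $\theta=K^{-1/2}$ and apply \eqref{eq:fano}.
\end{proof}

\subsection{Layered Inputs}

A uniform distribution on two points is always symmetric. We reduce to this case by revealing, for each layer, an unordered pair of values that contains the true one. The loss is controlled by a known comparison between relative entropy and Hellinger distance \cite{BM}.

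\begin{lem}
\label{lem:pair}
Suppose that each value of $Z$ has probability at least $1/q$. Let $Y$ be the output of any channel with input $Z$. Let $Z'$ be a copy of $Z$ independent of $(Z,Y)$, and let $\Pi$ be the unordered pair $\{Z,Z'\}$. Then
\[
I(Z;Y)\le4(2+\ln q)\,I(Z;Y|\Pi).
\]
\end{lem}

\begin{proof}
We work in nats. Let $\delta^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. The comparison in \cite{BM} follows by integrating the pointwise inequalities
\[
(\sqrt x-1)^2\le x\ln x-x+1\le\big(2+\ln\max\{x,1\}\big)(\sqrt x-1)^2 .
\]
It states that $D(Q\|Q')\ge\delta^2(Q,Q')$ always, and that $D(Q\|Q')\le(2+\ln q)\,\delta^2(Q,Q')$ when $dQ/dQ'\le q$.

Let $Q_z$ be the output law for input $z$, and let $\bar Q=\E\,Q_Z$. Then $dQ_z/d\bar Q\le q$. By convexity of $\delta^2$,
\[
I(Z;Y)=\E\,D(Q_Z\|\bar Q)\le(2+\ln q)\,\E\,\delta^2(Q_Z,Q_{Z'}).
\]
Given $\Pi=\{z,z'\}$, the input is uniform on that pair. With $Q=(Q_z+Q_{z'})/2$, the conditional information is
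\[
\tfrac12D(Q_z\|Q)+\tfrac12D(Q_{z'}\|Q)\ge\tfrac12\delta^2(Q_z,Q)+\tfrac12\delta^2(Q_{z'},Q)\ge\tfrac14\delta^2(Q_z,Q_{z'}).
\]
The last step is the triangle inequality for $\delta$. Averaging over the pair proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
1) List the layers of all users as $Z_1,\dots,Z_M$. If $Z_l$ is symmetric about a point, let $\Pi_l$ be constant. Otherwise, let $\Pi_l$ be the pair of Lemma~\ref{lem:pair}, formed with a fresh copy. Given $\Pi=(\Pi_1,\dots,\Pi_M)$, the layers are independent and each is symmetric about a point.

For signs $\sigma_l$ and white Gaussian noise $N$ of unit variance, put
\[
W_l^\sigma=\sum_{l'\ge l}\sigma_{l'}Z_{l'}+N,\qquad\iota_l=I(Z_l;W_l^\sigma|\Pi).
\]
By the conditional symmetry, $\iota_l$ does not depend on $\sigma$. Taking all signs positive, the chain rule and \eqref{eq:gauss} give
\begin{equation}
\label{eq:iota}
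\sum_l\iota_l=I(Z_1,\dots,Z_M;X_{[K]}+N|\Pi)\le\rho(X_{[K]}\|N)\le\frac n2\log(1+KP).
\end{equation}

Now let $\sigma$ be the signs with which Receiver $i$ sees the layers. Expand $I(X_i;Y_i)$ over the layers of User $i$ by \eqref{eq:chain}. In the term for $Z_l$, remove the interfering layers of index less than $l$, using Lemma~\ref{lem:basic}(a). This gives
\[
I(X_i;Y_i)\le\sum_{l\text{ of User }i}I(Z_l;W_l^\sigma).
\]
The variables $\Pi_{l'}$, $l'\ne l$, are independent of $Z_l$, so conditioning on them cannot decrease the $l$th term. If $Z_l$ is symmetric, the result is $\iota_l$. Otherwise, we apply Lemma~\ref{lem:pair} for each value of these variables. In both cases,
\[
I(Z_l;W_l^\sigma)\le4(2+\ln q)\,\iota_l .
\]
Summing over all users and using \eqref{eq:iota} proves the first part.

2) Let $k$ users take the inputs $U_j$ of Lemma~\ref{lem:ppm}, and let the others be silent. Put $L=H(V_1)$, fix $\epsilon>0$, and let $B=\lceil2^{t(L+2\epsilon)}\rceil$. Choose a linear form $\psi:\Z^{2kt}\to\Z$ whose coefficients are independent and uniform on $\{1,\dots,B\}$. Two distinct vectors have the same image with probability at most $1/B$. As in Lemma~\ref{lem:hash}, some fixed $\psi$ allows every active receiver to recover the i.i.d.\ sequence $V_i^t$ from $\psi(V_i^t)$, with error probability $o(1)$ as $t\to\infty$.

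Send the scalar $X_j=t\,\psi(U_j^t)$. It is a sum of $t$ independent layers. Each layer is a function of a uniform variable on $2k\le q$ points, so $X_j$ is $q$-layered. Also $|X_j|\le t^2B$. Take the largest $t$ with $t^4B^2\le P$, so that
\[
\tfrac12\log P=t(L+2\epsilon)+o(t).
\]
Rounding $Y_i/t$ recovers $\psi(V_i^t)$ with probability $1-o(1)$. Fano's inequality gives $H(V_i^t|Y_i)=o(t)$. Hence
\[
I(X_i;Y_i)=I(U_i^t;Y_i)\ge t\,I(U_i;V_i)-o(t).
\]
The ratio of $\sum_iI(X_i;Y_i)$ to $\frac12\log P$ is therefore at least $\eta L/(L+2\epsilon)-o(1)$. By Lemma~\ref{lem:ppm}, a small enough $\epsilon$ gives the claim.
\end{proof}

\section{Conclusion}
\label{sec:conc}

On channels with gains $\pm1$, the efficiency of \cite{JV} is one, while the true number of DoF can be unbounded. For cross gains $+1$ and direct gains $-1$, and at every SNR of at least one, the gain over time sharing is at least of order $\log K$ and at most of order $\log^2K$.

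Two gaps remain for unrestricted codes. We have not determined the exact power of $\log K$ for the symmetric channel. For the best sign pattern, our bounds on the DoF are $\Omega(\log K)$ and $2\sqrt K$. By Theorem~\ref{thm:layer}, the inputs of any scheme that exceeds the order $\log K$ cannot be $K^{O(1)}$-layered. We conjecture that $\log K$ is the correct order in both problems.

\begin{thebibliography}{99}

\bibitem{ETW} R.~Etkin, D.~Tse, and H.~Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{HN} A.~H{\o}st-Madsen and A.~Nosratinia, ``The multiplexing gain of wireless networks,'' in \emph{Proc. IEEE ISIT}, 2005.

\bibitem{MGMK} A.~S. Motahari, S.~Oveis-Gharan, M.~A. Maddah-Ali, and A.~K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

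\bibitem{EO} R.~Etkin and E.~Ordentlich, ``The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009. arXiv:0901.1695.

\bibitem{JV} A.~Jafarian and S.~Vishwanath, ``Achievable rates for $K$-user Gaussian interference channels,'' arXiv:1109.5336, 2011.

\bibitem{OEN} O.~Ordentlich, U.~Erez, and B.~Nazer, ``The approximate sum capacity of the symmetric Gaussian $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014. arXiv:1206.0197.

\bibitem{LP} A.~Lapidoth and G.~Pete, ``On the entropy of the sum and of the difference of independent random variables,'' in \emph{Proc. IEEE Convention of Electrical and Electronics Engineers in Israel}, 2008.

\bibitem{Ru} I.~Z. Ruzsa, ``Sumsets and entropy,'' \emph{Random Structures Algorithms}, vol.~34, 2009.

\bibitem{WSV} Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, pp.~256--279, 2015.

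\bibitem{SB} D.~Stotz and H.~B\"olcskei, ``Characterizing degrees of freedom through additive combinatorics,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016. arXiv:1506.01866.

\bibitem{MK} M.~Madiman and I.~Kontoyiannis, ``Entropy bounds on abelian groups and the Ruzsa divergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018. arXiv:1508.04089.

\bibitem{KV} V.~A. Kaimanovich and A.~M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol.~11, 1983.

\bibitem{CW} S.-C. Chang and J.~K. Wolf, ``On the $T$-user $M$-frequency noiseless multiple-access channel with and without intensity information,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.

\bibitem{BS} J.~L. Bentley and J.~B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \emph{J. Algorithms}, vol.~1, 1980.

\bibitem{DNPR} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum, ``Differential privacy under continual observation,'' in \emph{Proc. ACM STOC}, 2010.

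\bibitem{CSS} T.-H.~H. Chan, E.~Shi, and D.~Song, ``Private and continual release of statistics,'' \emph{ACM Trans. Inf. Syst. Secur.}, vol.~14, 2011.

\bibitem{HRY} F.~Hennecart, G.~Robert, and A.~Yudin, ``On the number of sums and differences,'' \emph{Ast\'erisque}, no.~258, 1999.

\bibitem{NG} B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{KM} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.

\bibitem{BM} L.~Birg\'e and P.~Massart, ``Minimum contrast estimators on sieves: Exponential bounds and rates of convergence,'' \emph{Bernoulli}, vol.~4, 1998.

\end{thebibliography}
\end{document}
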